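\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{On a Short Proof That Nute's Systems Are Weaker Than Lewis'}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wen proved that the axiom CA, a theorem of Lewis' conditional logics
$\mathbf{V}$ and $\mathbf{VC}$, is not derivable in Nute's systems for these
logics. This paper first gives a shorter proof. The countermodel selects from
each proposition the first of its subsets on a fixed list. This makes CSO
automatic and reduces CV to the observation that the selected set is a
singleton or the whole proposition. The paper then reproves Wen's theorem that
Nute's systems become equivalent to Lewis' when CA is put in place of MOD,
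using one lemma and three short calculations with sets. Finally, it recovers
Wen's axiomatizations by cautious monotonicity and cautious cut.
\end{abstract}

\section{Introduction}

The conditional logics $\mathbf{V}$ and $\mathbf{VC}$ were axiomatized in one
way in \citep{Lewis1971} and in another in \citep{Lewis1973}. They are often
quoted in a third form, due to \citet{Nute1980,Nute1984}. \citet{Wen2019}
discovered that the third form is too weak: it does not yield CA, the axiom
for reasoning by cases in the antecedent. Wen's proof, the only one I know of,
defines a selection function on four worlds by three clauses. It then checks
the conditions for CV and CSO in three cases each, several of which divide
further.

I will give a countermodel for which this checking almost disappears. In the
semantics of \citet{Stalnaker1968}, one may think of the worlds as listed, and
of an antecedent as selecting the first world at which it holds. The axiom CSO
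is then valid because each of two selected worlds comes no later than the
other. That argument also works for a list of \emph{sets} of worlds. So I take
a list of singletons and insert one larger set. The larger set refutes CA. It
does no harm to CV, since it is selected only by itself.

Ordering sets of worlds is an old idea. It underlies the cumulative models of
\citet{KLM1990} and the set-rationalizable choice functions of \citet{BH2011},
and \citet[Theorem~1]{Lehmann2021} characterizes cumulative choice by
well-orders of subsets. It is also known that cumulativity alone does not give
reasoning by cases. Indeed, Example~1 of \citep{Lehmann2002} uses essentially
the choice function that reappears in Wen's frame, though it does not consider
CV or centering. My contribution is the particular list, which takes care of
all of Nute's axioms together.

Wen also proved that exchanging MOD for CA repairs Nute's systems, by
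derivations of more than a hundred numbered lines. I will obtain this from a
finite version of the canonical model construction of \citet{Chellas1975},
which turns the question into one about sets. The calculations that remain are
of a kind familiar from belief revision \citep{AGM1985,Gardenfors1988}.
Finally, I will treat Wen's systems with cautious monotonicity and cautious
cut. The works cited are credited for ideas only, and no proof below depends
on their results.

\section{Preliminaries}

Formulas are built from propositional variables by the Boolean connectives and
$>$, which binds less tightly than $\land$ and $\lor$. Every system contains
PC, that is, all tautologies and modus ponens. The other axioms and rules are
named as in \citep{Wen2019}:
\[
\begin{array}{ll}
(\mathrm{ID}) & \varphi>\varphi\\
(\mathrm{CM}) & (\varphi>\psi\land\chi)\to(\varphi>\psi)\land(\varphi>\chi)\\
(\mathrm{CC}) & (\varphi>\psi)\land(\varphi>\chi)\to(\varphi>\psi\land\chi)\\
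(\mathrm{CV}) & (\varphi>\chi)\land\neg(\varphi>\neg\psi)\to(\varphi\land\psi>\chi)\\
(\mathrm{CA}) & (\varphi>\chi)\land(\psi>\chi)\to(\varphi\lor\psi>\chi)\\
(\mathrm{AC}) & (\varphi>\psi)\land(\varphi>\chi)\to(\varphi\land\psi>\chi)\\
(\mathrm{RT}) & (\varphi>\psi)\land(\psi\land\varphi>\chi)\to(\varphi>\chi)\\
(\mathrm{CSO}) & (\varphi>\psi)\land(\psi>\varphi)\to((\varphi>\chi)\leftrightarrow(\psi>\chi))\\
(\mathrm{MOD}') & (\neg\varphi>\varphi)\to(\psi>\varphi)\\
(\mathrm{DAE}) & (\varphi\lor\psi>\varphi)\lor(\varphi\lor\psi>\psi)\\
 & \qquad{}\lor((\varphi\lor\psi>\chi)\leftrightarrow(\varphi>\chi)\land(\psi>\chi))\\
(\mathrm{PIE}) & (\varphi>\neg\psi)\lor((\varphi\land\psi>\chi)\leftrightarrow(\varphi>(\psi\to\chi)))\\
(\mathrm{CMP}) & (\varphi>\psi)\to(\varphi\to\psi)\\
(\mathrm{CS}) & \varphi\land\psi\to(\varphi>\psi)
\end{array}
\]
\begin{description}
\item[(RCE)] From $\varphi\to\psi$ infer $\varphi>\psi$.
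\item[(RCK)] From $\psi_1\land\dots\land\psi_n\to\psi$ infer
$(\varphi>\psi_1)\land\dots\land(\varphi>\psi_n)\to(\varphi>\psi)$, for $n\geq0$.
\item[(RCEC)] From $\varphi\leftrightarrow\psi$ infer
$(\chi>\varphi)\leftrightarrow(\chi>\psi)$.
\item[(RE)] From $\psi\leftrightarrow\psi'$ infer
$\varphi\leftrightarrow\varphi'$, where $\varphi'$ is $\varphi$ with some
occurrences of $\psi$ replaced by $\psi'$.
\end{description}
Here MOD$'$ is Wen's name for the standard form of MOD.

A \emph{choice function} on a set $W$ is a map $f:\wp(W)\to\wp(W)$ with
$f(X)\subseteq X$ for all $X$. Call the axioms above other than CMP and CS
\emph{flat}. Say that $f$ \emph{satisfies} a flat axiom if the axiom is true
whenever $\varphi,\psi,\chi$ are read as subsets of $W$, the connectives inside
conditionals as set operations, and $\alpha>\beta$ as $f(\alpha)\subseteq\beta$.
Every choice function satisfies ID, CM and CC. Since a set is determined by its
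supersets, $\chi$ can be eliminated from the other axioms. Thus $f$ satisfies
MOD$'$, CSO, CV, CA, DAE or PIE exactly when the corresponding condition holds
for all $X,Y\subseteq W$:
\[
\begin{array}{ll}
(\mathrm{mod}) & f(X)=\emptyset\Longrightarrow f(Y)\cap X=\emptyset\\
(\mathrm{cso}) & f(X)\subseteq Y\text{ and }f(Y)\subseteq X\Longrightarrow f(X)=f(Y)\\
(\mathrm{cv}) & f(X)\cap Y\neq\emptyset\Longrightarrow f(X\cap Y)\subseteq f(X)\\
(\mathrm{ca}) & f(X\cup Y)\subseteq f(X)\cup f(Y)\\
(\mathrm{dae}) & f(X\cup Y)\text{ is included in }X\text{ or in }Y\text{, or equals }f(X)\cup f(Y)\\
(\mathrm{pie}) & f(X)\cap Y\neq\emptyset\Longrightarrow f(X\cap Y)=f(X)\cap Y.
\end{array}
\]
In (mod), $X$ stands for $\neg\varphi$; elsewhere it stands for $\varphi$.

A \emph{frame} is a set $W$ with a choice function $f_w$ for each $w\in W$.
Under a valuation, $\varphi>\psi$ is true at $w$ iff
$f_w([\varphi])\subseteq[\psi]$, where $[\varphi]$ is the truth set of
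$\varphi$. A formula is \emph{valid} in the frame if it is true at all worlds
under all valuations. All the rules preserve validity, and a flat axiom is
valid if every $f_w$ satisfies it. The axioms CMP and CS say that
$\varphi>\psi$ and $\psi$ agree wherever $\varphi$ is true, so they are valid
under the condition
\[
(\mathrm{cent})\qquad w\in X\Longrightarrow f_w(X)=\{w\}.
\]

\section{Nute's Axiomatizations and Their Amendments}

In Wen's presentation, Nute's systems are
\[
\begin{aligned}
\mathbf{Vn}&=\langle\mathrm{PC,ID,CM,CC,CV,MOD',CSO;RCEC}\rangle\\
\mathbf{VCn}&=\langle\mathrm{PC,ID,CM,CC,CV,MOD',CSO,CMP,CS;RCEC}\rangle.
\end{aligned}
\]
The following is the main result of \citep{Wen2019}.

\begin{prop}\label{prop:main}
$\mathrm{CA}$ is not derivable in $\mathbf{VCn}$.
\end{prop}

\begin{proof}
Let $W=\{0,1,2,3\}$. For $w\in W$, let $a,b,c$ be the other three worlds in
increasing order, and let $f_w(X)$ be the first subset of $X$ on the list
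\[
\{w\},\quad\{a,b,c\},\quad\{a\},\quad\{b\},\quad\{c\},\quad\emptyset.
\]
Then $f=f_w$ is a choice function with (cent). It has (mod), since
$f(X)=\emptyset$ only for $X=\emptyset$.

For (cso): if $f(X)\subseteq Y$ and $f(Y)\subseteq X$, then each of $f(X)$ and
$f(Y)$ is listed no later than the other, so they are equal.

For (cv): the set $\{a,b,c\}$ is selected only when $w\notin X$, so $f(X)$ is
always $X$ or a singleton. If it is $X$, then $f(X\cap Y)\subseteq f(X)$
trivially. If it is a singleton meeting $Y$, then $f(X)\subseteq X\cap Y$, and
(cso) gives $f(X\cap Y)=f(X)$.

So every theorem of $\mathbf{VCn}$ is valid in this frame. But
\[
f_0(\{1,2\})=f_0(\{1,3\})=\{1\},\qquad f_0(\{1,2,3\})=\{1,2,3\}.
\]
Hence, with $[p]=\{1,2\}$, $[q]=\{1,3\}$ and $[r]=\{1\}$, both $p>r$ and $q>r$
are true at $0$, while $p\lor q>r$ is false there.
\end{proof}

\begin{cor}
$\mathrm{CA}$ is not derivable in $\mathbf{Vn}$.\footnote{The same holds for
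Nute's $\mathbf{VWn}=\langle\mathrm{PC,ID,CV,MOD',CSO,CMP;RCEC,RCK}\rangle$,
whose theorems are also valid in the frame.}
\end{cor}

The same valuation refutes $(p>q)\land(q>p)\to(p\lor q>p)$. So Nute's systems
cannot even combine two antecedents that conditionally imply each other.

It remains to compare Nute's systems with Lewis'. Let
\[
\begin{aligned}
\mathbf{Va}&=\langle\mathrm{PC,ID,CSO,DAE;RCK}\rangle\\
\mathbf{Vb}&=\langle\mathrm{PC,ID,MOD',PIE;RCK,RE}\rangle\\
\mathbf{Vc}&=\langle\mathrm{PC,ID,CM,CC,CV,CA,CSO;RCEC}\rangle,
\end{aligned}
\]
and let $\mathbf{VCa}$, $\mathbf{VCb}$, $\mathbf{VCc}$ be the results of adding
CMP and CS. The systems marked $\mathbf{a}$ and $\mathbf{b}$ are Lewis' of 1971
and 1973, and those marked $\mathbf{c}$ are Wen's amendments. The first lemma
collects the standard facts about their rules.

\begin{lem}\label{lem:rules}
Any system with $\mathrm{ID}$, $\mathrm{CM}$, $\mathrm{CSO}$ and
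$\mathrm{RCEC}$ derives $\mathrm{RCE}$ and $\mathrm{RE}$. Each of
$\mathbf{Va}$, $\mathbf{Vb}$, $\mathbf{Vc}$ derives $\mathrm{CM}$,
$\mathrm{CC}$, $\mathrm{RCEC}$, $\mathrm{RCK}$ and $\mathrm{RE}$.
\end{lem}

\begin{proof}
From $\psi\to\chi$ we get $\psi\leftrightarrow\psi\land\chi$, and so
$(\varphi>\psi)\to(\varphi>\chi)$ by RCEC and CM. This is RCK for $n=1$, and
with ID it gives RCE. By RCE and CSO, provably equivalent antecedents are
interchangeable. With RCEC, induction on formulas then gives RE.

In $\mathbf{Vc}$, RCK for $n=0$ follows from RCE, and for $n\geq2$ from CC and
the case $n=1$. In $\mathbf{Va}$ and $\mathbf{Vb}$, the rule RCK gives CM, CC
and RCEC directly. Finally, RE is primitive in $\mathbf{Vb}$, and the first
claim supplies it in the other two systems.
\end{proof}

The second lemma lets calculations with sets stand in for derivations.

\begin{lem}\label{lem:transfer}
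Let $\mathbf{L}$ be a system that derives $\mathrm{ID}$, $\mathrm{RCK}$ and
$\mathrm{RE}$. If a flat axiom $S$ is not derivable in $\mathbf{L}$, then some
choice function satisfies all flat axioms derivable in $\mathbf{L}$ but does
not satisfy $S$.
\end{lem}

\begin{proof}
Take a maximal $\mathbf{L}$-consistent set $\Gamma$ that omits the instance of
$S$ for some formulas $\varphi,\psi,\chi$. Let $W$ be the set of the eight
conjunctions $\pm\varphi\land\pm\psi\land\pm\chi$, consistent or not. For
$X\subseteq W$ let $\hat X$ be the disjunction of its members, with
$\hat\emptyset=\bot$. Up to tautological equivalence, $X\mapsto\hat X$
preserves the Boolean operations and has $\varphi,\psi,\chi$ among its values.

By RCK, for each $X$ the sets $Y$ with $(\hat X>\hat Y)\in\Gamma$ include $W$
and are closed under intersections and supersets. As $W$ is finite, there is a
least such set $f(X)$, and
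\[
(\hat X>\hat Y)\in\Gamma\iff f(X)\subseteq Y.
\]
By ID, $f$ is a choice function. By RE and the maximality of $\Gamma$, a flat
axiom is true for $f$ at the sets $X,Y,Z$ iff its instance for
$\hat X,\hat Y,\hat Z$ belongs to $\Gamma$. So $f$ satisfies the flat axioms
derivable in $\mathbf{L}$, and fails $S$ at the sets representing
$\varphi,\psi,\chi$.
\end{proof}

\begin{prop}\label{prop:equiv}
$\mathbf{Va}=\mathbf{Vb}=\mathbf{Vc}$.
\end{prop}

\begin{proof}
By the two lemmas, it is enough to prove three implications for an arbitrary
choice function $f$.

\emph{$\mathbf{Va}\supseteq\mathbf{Vc}$: (cso) and (dae) imply (ca) and (cv).}
If $f(X\cup Y)\subseteq X$, then $f(X\cup Y)=f(X)$ by (cso), and likewise for
$Y$. So by (dae),
\[
f(X\cup Y)\text{ is one of }f(X),\ f(Y),\ f(X)\cup f(Y).
\]
This gives (ca). Now apply the same trichotomy to
$X=(X\cap Y)\cup(X\setminus Y)$. If $f(X)$ meets $Y$, it is not
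$f(X\setminus Y)$, so it includes $f(X\cap Y)$. This is (cv).

\emph{$\mathbf{Vc}\supseteq\mathbf{Vb}$: (cso), (ca) and (cv) imply (pie) and
(mod).} By (ca), $f(X)\subseteq f(X\cap Y)\cup f(X\setminus Y)$, and hence
\begin{equation}\tag{$*$}
f(X)\cap Y\subseteq f(X\cap Y).
\end{equation}
When $f(X)$ meets $Y$, (cv) gives the reverse inclusion, so (pie) holds. If
$f(X)=\emptyset$, then $f(X\cap Y)=\emptyset$ by (cso). Exchanging $X$ and $Y$
in $(*)$, we get $f(Y)\cap X=\emptyset$, which is (mod).

\emph{$\mathbf{Vb}\supseteq\mathbf{Va}$: (mod) and (pie) imply (cso) and
(dae).} Let $f(X)\subseteq Y$ and $f(Y)\subseteq X$. If one of $f(X),f(Y)$ is
empty, so is the other, by (mod). Otherwise both equal $f(X\cap Y)$, by (pie).
So (cso) holds. If $f(X\cup Y)$ is included in neither $X$ nor $Y$, it meets
both. By (pie), its intersections with $X$ and $Y$ are $f(X)$ and $f(Y)$, so
it equals $f(X)\cup f(Y)$. This is (dae).
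\end{proof}

\begin{cor}\label{cor:equiv}
$\mathbf{VCa}=\mathbf{VCb}=\mathbf{VCc}$. Moreover, $\mathbf{Vn}$ and
$\mathbf{VCn}$ are proper subsystems of Lewis' $\mathbf{V}$ and $\mathbf{VC}$,
respectively.
\end{cor}

\begin{proof}
The three systems of Proposition~\ref{prop:equiv} derive one another's rules as
well as axioms, so they remain equal when CMP and CS are added. They derive
MOD$'$ and CA. The first fact gives the inclusions, and the second makes them
proper by Proposition~\ref{prop:main}.
\end{proof}

\section{Wen's Axiomatizations without CSO}

Wen's last systems use cautious monotonicity and cautious cut, in the forms AC
and RT:
\[
\begin{aligned}
\mathbf{V}'&=\langle\mathrm{PC,ID,CM,CA,CV,AC,RT;RCEC}\rangle\\
\mathbf{VC}'&=\langle\mathrm{PC,ID,CM,CA,CV,AC,RT,CMP,CS;RCEC}\rangle.
\end{aligned}
\]
One inclusion below follows from Lemma~\ref{lem:transfer}. For the other I keep
Wen's argument, which was already short and goes back to the study of
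cumulative reasoning in \citep{KLM1990}.

\begin{prop}
$\mathbf{V}'=\mathbf{Vc}$.
\end{prop}

\begin{proof}
Under (cso), $f(X)\subseteq Y$ implies $f(X\cap Y)=f(X)$. So a choice function
with (cso) satisfies AC and RT, and $\mathbf{Vc}$ derives both by
Lemma~\ref{lem:transfer}.

Conversely, work in $\mathbf{V}'$. For CSO, assume $\varphi>\psi$ and
$\psi>\varphi$. From $\varphi>\chi$ we get $\varphi\land\psi>\chi$ by AC, and
then $\psi>\chi$ by RT. The other direction is symmetric. So RCE and RE are
available, by Lemma~\ref{lem:rules}.

For CC, assume $\varphi>\psi$ and $\varphi>\chi$. Then $\varphi\land\psi>\chi$
by AC, and $\chi\land(\varphi\land\psi)>\psi\land\chi$ is a theorem by RCE. So
RT gives $\varphi\land\psi>\psi\land\chi$. Commuting the antecedent by RE and
using RT again, we get $\varphi>\psi\land\chi$.
\end{proof}

The two systems have the same rules, so adding CMP and CS preserves the
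equality.

\begin{cor}
$\mathbf{VC}'=\mathbf{VCc}$.
\end{cor}

\begin{thebibliography}{99}

\bibitem[Alchourr\'on et~al.(1985)]{AGM1985}
Alchourr\'on, C.~E., G\"ardenfors, P., \& Makinson, D. 1985. On the logic of
theory change: Partial meet contraction and revision functions. \emph{Journal
of Symbolic Logic}, \textbf{50}, 510--530.

\bibitem[Brandt and Harrenstein(2011)]{BH2011}
Brandt, F., \& Harrenstein, P. 2011. Set-rationalizable choice and
self-stability. \emph{Journal of Economic Theory}, \textbf{146}, 1721--1731.

\bibitem[Chellas(1975)]{Chellas1975}
Chellas, B.~F. 1975. Basic conditional logic. \emph{Journal of Philosophical
Logic}, \textbf{4}, 133--153.

\bibitem[G\"ardenfors(1988)]{Gardenfors1988}
G\"ardenfors, P. 1988. \emph{Knowledge in Flux}. MIT Press.

\bibitem[Kraus et~al.(1990)]{KLM1990}
Kraus, S., Lehmann, D., \& Magidor, M. 1990. Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence},
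\textbf{44}, 167--207.

\bibitem[Lehmann(2002)]{Lehmann2002}
Lehmann, D. 2002. Connectives in quantum and other cumulative logics.
arXiv:cs/0205079.

\bibitem[Lehmann(2021)]{Lehmann2021}
Lehmann, D. 2021. Representing choice functions by a total hyper-order.
arXiv:2107.02798.

\bibitem[Lewis(1971)]{Lewis1971}
Lewis, D. 1971. Completeness and decidability of three logics of
counterfactual conditionals. \emph{Theoria}, \textbf{37}, 74--85.

\bibitem[Lewis(1973)]{Lewis1973}
Lewis, D. 1973. \emph{Counterfactuals}. Harvard University Press.

\bibitem[Nute(1980)]{Nute1980}
Nute, D. 1980. \emph{Topics in Conditional Logic}. Reidel.

\bibitem[Nute(1984)]{Nute1984}
Nute, D. 1984. Conditional logic. In D.~Gabbay \& F.~Guenthner (eds),
\emph{Handbook of Philosophical Logic}, Vol.~II, 387--439. Reidel.

\bibitem[Stalnaker(1968)]{Stalnaker1968}
Stalnaker, R. 1968. A theory of conditionals. In N.~Rescher (ed),
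\emph{Studies in Logical Theory}, 98--112. Blackwell.

\bibitem[Wen(2019)]{Wen2019}
Wen, X. 2019. On axiomatization of Lewis' conditional logics.
arXiv:1910.06202.

\end{thebibliography}

\end{document}
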